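\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\diag}{\mathrm{diag}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\begin{document}
\begin{frontmatter}
\title{A multiplicative ergodic theorem for the square-root update\\ of a positive definite matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recursion $B_{t+1}=\sqrt{B_t}H_t\sqrt{B_t}$ on positive definite matrices, without assuming that the law of $H_t$ is invariant under rotations. When $(H_t)$ is stationary and ergodic and $\log H_t$ is integrable, we prove that $t^{-1}\log B_t$ converges almost surely, and we bound the rate at which the eigenspaces settle. Suppose moreover that the $H_t$ are independent, that their condition number has a finite moment of positive order, and that their support contains all small positive rank-one perturbations of the identity. Then the limit has distinct eigenvalues, and we determine the support of their law. In contrast to the Lyapunov exponents of a matrix product, these eigenvalues are random unless an explicit isotropy condition holds.
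\end{abstract}
\end{frontmatter}

\section{Introduction}

For two real positive definite matrices $B$ and $H$ of size $d\ge2$, the eigenproblem of
\begin{equation}\label{eq:P}
A=\sqrt B\,H\sqrt B \tag{$P$}
\end{equation}
is a basic object of relative perturbation theory. We write $\lambda_1(B)\ge\dots\ge\lambda_d(B)$ for the eigenvalues of a symmetric matrix, $e_1(B),\dots,e_d(B)$ for a measurably chosen orthonormal basis of eigenvectors, and $\kappa=\lambda_1/\lambda_d$ for the condition number. When the eigenvalues of $B$ are widely separated, those of $A$ are governed by the leading minors of $H$ in the eigenbasis of $B$ \cite{SZ}, and the eigenvectors of $A$ are close to those of $B$ \cite{BD,DV}. Gissler, Auger and Hansen \cite{GAH} considered the case
\begin{equation}\label{eq:Hm}
H=I+\sum_{i=1}^m [v^{(i)}][v^{(i)}]^T
\end{equation}
and proved, with a constant $C$ that does not depend on $B$, that
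\begin{equation}\label{eq:GAH}
|\langle e_i(A),e_j(B)\rangle|\le C\sqrt{\frac{\min\{\lambda_i(B),\lambda_j(B)\}}{\max\{\lambda_i(B),\lambda_j(B)\}}}\,.
\end{equation}

This inequality says that the more ill-conditioned a matrix is, the less one update can turn it. We ask what happens when the update is repeated forever, that is, where the eigenvalues and eigenvectors of
\begin{equation}\label{eq:iter}
B_{t+1}=\sqrt{B_t}\,H_t\sqrt{B_t},\qquad t=0,1,2,\dots \tag{$P_\infty$}
\end{equation}
go. The answer is known when the $H_t$ are independent, identically distributed (i.i.d.) and invariant in law under orthogonal conjugation. Then $B_t$ has the law of $X_t^TX_t$ for a product $X_t$ of independent matrices \cite[Proposition~3.1]{ABO}, and the theorem of Oseledets \cite{Os} applies. The growth rates are deterministic, explicit \cite{Ne}, \cite[Appendix~C]{ABO}, and distinct unless $H_t$ is scalar \cite[Theorem~11]{Re}. The limit theorems of \cite{KM} for the analogous walk on hyperbolic space also assume rotation invariance. Without it, the reduction to a stationary matrix product is lost, and with it the subadditive ergodic theorem and the criteria for distinct exponents of \cite{GR,GM}. To our knowledge, even the existence of growth rates has not been established in this setting, outside the commuting case.

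A new phenomenon appears already for $d=2$ and $m=1$. Take the example of \cite{GAH}, namely $B_0=\diag(\lambda,1)$ and $H=I+vv^T$ with $v=[1,1]^T$, and let $H_t=H$ for all $t$. If $\lambda=1$, then $B_t=H^t$, whose eigenvalues are $3^t$ and $1$. If $\lambda$ is large, the eigenvectors freeze before they can align with those of $H$, and the eigenvalues grow per step by the factors $2+O(\lambda^{-1/2})$ and $3/2+O(\lambda^{-1/2})$, see Section~\ref{sec:one}. Hence the growth rates remember the past. Our first theorem shows that they nevertheless exist.

For a subspace $E\subset\bR^d$ with an orthonormal basis given by the columns of $W$, let
\[
f(E,H)=\log\det(W^THW)\qquad\text{and}\qquad \Phi(E)=\bE f(E,H_0),
\]
with $f(\{0\},H)=0$. Let $F_k(B)$ be the span of $e_1(B),\dots,e_k(B)$, and let $F(B)=(F_0(B),\dots,F_d(B))$ be the corresponding complete flag.

\begin{theorem}\label{th:met}
Let $(H_t)_{t\ge0}$ be a stationary ergodic sequence of positive definite matrices with $\bE\|\log H_0\|<\infty$. Almost surely, for every positive definite $B_0$, the limit $\Lambda=\lim_{t\to\infty}t^{-1}\log B_t$ exists. Its eigenvalues $\gamma_1\ge\dots\ge\gamma_d$, called the exponents, satisfy
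\begin{equation}\label{eq:formula}
\gamma_1+\dots+\gamma_k=\Phi(F_k(\Lambda))\qquad\text{if $\gamma_k>\gamma_{k+1}$ or $k=d$,}
\end{equation}
and its eigenvectors satisfy
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac1t\log|\langle e_i(B_t),e_j(\Lambda)\rangle|\le-\frac{|\gamma_i-\gamma_j|}{2}\qquad\text{for all } i,j.
\end{equation}
\end{theorem}

The second theorem identifies the limits that occur. For a complete flag $F$ and $1\le k<d$, we set
\[
\delta_k(F)=2\Phi(F_k)-\Phi(F_{k-1})-\Phi(F_{k+1}),\qquad \cU=\{F:\delta_k(F)>0\text{ for all }k\}.
\]

\begin{theorem}\label{th:iid}
Let the $H_t$ be i.i.d.\ with $\bE\|\log H_0\|<\infty$ and $\bE\kappa(H_0)^a<\infty$ for some $a>0$. Suppose that, for some $r_0>0$, the support of $H_0/\lambda_d(H_0)$ contains $I+vv^T$ whenever $\|v\|\le r_0$. Then the following holds for every positive definite $B_0$.
\begin{enumerate}
\item[(i)] Almost surely $\gamma_1>\dots>\gamma_d$. In particular, $\kappa(B_t)$ grows exponentially and each eigenvector converges up to sign.
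\item[(ii)] The support of the law of $F(\Lambda)$ is the closure of $\cU$. By \eqref{eq:formula}, this determines the support of $(\gamma_1,\dots,\gamma_d)$.
\item[(iii)] The sum $\gamma_1+\dots+\gamma_k$ is almost surely constant if and only if $\Phi$ is constant on the subspaces of dimension~$k$.
\item[(iv)] Almost surely, \eqref{eq:rate} is an equality when $|i-j|=1$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:iid} applies to independent copies of \eqref{eq:Hm} as soon as $(v^{(1)},\dots,v^{(m)})$ has a finite moment of positive order and a support that contains a neighborhood of the origin. For instance, if the $v^{(i)}$ are independent centered Gaussian vectors with positive definite covariance $\Sigma$, then $\Phi(\bR u)=\bE\log(1+u^T\Sigma u\,\chi^2_m)$ for unit vectors $u$. Thus $\gamma_1$ is deterministic only if $\Sigma$ is a multiple of the identity.

The motivation of \cite{GAH} is the covariance update of the CMA-ES algorithm \cite{HMK}, which is \eqref{eq:iter} with $H_t=(1-c)I+c\sum_i w_iU_{t,i}U_{t,i}^T$. For $0<c<1$ and positive weights, Theorem~\ref{th:iid} describes this update under random selection, for every sampling law with full support and a finite moment of positive order. We do not treat selection by a fitness function, which makes the law of $H_t$ depend on the state. Finitely supported laws are covered by Theorem~\ref{th:met} but not by Theorem~\ref{th:iid}.

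Section~\ref{sec:one} collects bounds for a single update. Section~\ref{sec:met} proves a deterministic version of Theorem~\ref{th:met}. Section~\ref{sec:iid} proves Theorem~\ref{th:iid} and ends with the tightness of \eqref{eq:rate}.

\section{Bounds on the eigenvalues and eigenspaces of \eqref{eq:P}}\label{sec:one}

The estimates of this section are elementary variants of those in \cite{SZ,BD,DV,GAH}. Since $\lambda_d(H)B\preceq A\preceq\lambda_1(H)B$, we have
\begin{equation}\label{eq:ostrowski}
\lambda_d(H)\le\lambda_i(A)/\lambda_i(B)\le\lambda_1(H).
\end{equation}
Therefore
$\lambda_1(H)\lambda_i(B)\ge e_i(A)^TAe_i(A)\ge\lambda_d(H)\lambda_j(B)\langle e_i(A),e_j(B)\rangle^2$.
Applying this also to $A^{-1}=\sqrt{B^{-1}}H^{-1}\sqrt{B^{-1}}$, we see that \eqref{eq:GAH} holds for every $H$ with $C=\sqrt{\kappa(H)}$.

We measure the eigenvalues by their partial products and their gaps,
\[
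S_k(B)=\sum_{i\le k}\log\lambda_i(B),\qquad g_k=2S_k-S_{k-1}-S_{k+1}=\log\frac{\lambda_k}{\lambda_{k+1}},\qquad g=\min_{1\le k<d}g_k .
\]
A subspace $E$ of dimension $k$ is represented by the exterior product $u\in\wedge^k\bR^d$ of an orthonormal basis. This unit vector is defined up to sign, and $f(E,H)=\log u^T(\wedge^kH)u$. We use the distance $\rho(E,E')=\min_\pm\|u\pm u'\|$, and $\rho(F,F')=\max_k\rho(F_k,F'_k)$ for flags. If $\phi$ is the angle between the lines $\bR u$ and $\bR u'$, then $\sin\phi\le\rho(E,E')\le\sqrt2\sin\phi$.

A flag $F$ determines an orthonormal basis up to signs. Exchanging the vectors $k$ and $k+1$ of this basis gives a flag $F^{(k)}$, which differs from $F$ only in dimension $k$. If $u$ and $w$ represent $F_k$ and $F^{(k)}_k$, we put $\omega_k(F,H)=|w^T(\wedge^kH)u|/\|\wedge^kH\|$.

\begin{lemma}\label{l:one}
Let $A$ be given by \eqref{eq:P}, let $K=\kappa(H)^d$ and $1\le k<d$. Then
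\begin{gather}
0\le S_k(A)-S_k(B)-f(F_k(B),H)\le\log\big(1+Ke^{-g_k(B)}\big),\label{eq:S}\\
S_k(A)-S_k(B)\le f(F_k(A),H),\label{eq:S2}\\
\omega_k(F(B),H)\,e^{-g_k(B)/2}\le\rho(F_k(B),F_k(A))\le\sqrt{2K}\,e^{-g_k(B)/2}.\label{eq:turn}
\end{gather}
Moreover, for all subspaces $E,E'$ of dimension $k$,
\begin{equation}\label{eq:lip}
|f(E,H)-f(E',H)|\le2\log\big(1+\sqrt K\rho(E,E')\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $G=\wedge^kH$, so that $\kappa(G)\le K$. Let $M=\wedge^kB/\|\wedge^kB\|$ and $N=\sqrt MG\sqrt M$. Then $\nu=\|N\|$ equals $e^{S_k(A)-S_k(B)}$. If $u,u',w$ represent $F_k(B)$, $F_k(A)$, $F(B)^{(k)}_k$, then $Nu'=\nu u'$ and $\sqrt M=uu^T+X$, where $X\succeq0$, $Xu=0$, $\|X\|=e^{-g_k(B)/2}$ and $Xw=\|X\|w$.

We have $u^TGu=u^TNu\le\nu=\|\sqrt GM\sqrt G\|\le u^TGu+\|G\|\|X\|^2$ and $\|G\|\le Ku^TGu$, which gives \eqref{eq:S}. From $G=M^{-1/2}NM^{-1/2}$, $N\succeq\nu u'u'^T$ and $M\preceq I$, we get $u'^TGu'\ge\nu(u'^TM^{-1/2}u')^2\ge\nu$, which is \eqref{eq:S2}.

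Let $\phi$ be the angle between $\bR u$ and $\bR u'$. Since $(I-uu^T)u'=\nu^{-1}XG\sqrt Mu'$ and $\|\sqrt G\sqrt Mu'\|^2=\nu$, we have $\sin\phi\le\|X\|\sqrt{\|G\|/\nu}\le\sqrt K\|X\|$. In the other direction, $N-\nu I$ annihilates $u'$ and has norm at most $\nu\le\|G\|$. Hence $\|G\|\sin\phi\ge|w^T(N-\nu I)u|=\|X\|\,|w^TGu|$. This proves \eqref{eq:turn}.

Finally, \eqref{eq:lip} follows from $\|\sqrt Gy\|\le\|\sqrt Gx\|(1+\sqrt K\|x-y\|)$ for unit vectors $x,y$.
\end{proof}

For $k=0$ and $k=d$, we have exactly $S_k(A)-S_k(B)=f(F_k(B),H)$.

We can now verify the example of the introduction for $\lambda>1$. By \eqref{eq:S} and \eqref{eq:S2}, the increments of $S_1(B_t)$ are nondecreasing and at least $\log2$. Those of $S_2(B_t)$ equal $\log3$, hence $g_1(B_t)\ge\log\lambda+t\log(4/3)$. By \eqref{eq:turn}, the line $F_1(B_t)$ stays within $O(\lambda^{-1/2})$ of $F_1(B_0)$. By \eqref{eq:S} and \eqref{eq:lip}, all increments of $S_1(B_t)$ are then $\log2+O(\lambda^{-1/2})$.

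\section{Limits of the eigenvalues and eigenvectors of \eqref{eq:iter}}\label{sec:met}

In this section $(H_t)$ is a deterministic sequence, $K_t=\kappa(H_t)^d$, and we only assume that
\begin{equation}\label{eq:D}
\frac1t\sum_{s<t}\|\log H_s\|\ \text{ has a finite limit}\qquad\text{and}\qquad
\frac1t\sum_{s<t}f(E,H_s)\to\Phi(E)\ \text{ uniformly in }E
\end{equation}
for some function $\Phi$, which is then continuous. By the first condition and \eqref{eq:ostrowski}, $\log K_t=o(t)$, $S_k(B_{t+1})-S_k(B_t)=o(t)$ and $S_k(B_t)=O(t)$.

Under the hypotheses of Theorem~\ref{th:met}, \eqref{eq:D} holds almost surely. Indeed, Birkhoff's theorem applies to $\|\log H_s\|$, to $f(E,H_s)$ for $E$ in a countable dense set, and to $\log(1+\sqrt{K_s}/n)$ for $n\ge1$. The expectation of the last variable tends to zero as $n\to\infty$, so \eqref{eq:lip} gives the uniformity. The exceptional set does not involve $B_0$.

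\subsection{Eigenvalues}

As long as the gap $g_k$ is of order $t$, the subspace $F_k$ is frozen and $S_k$ moves at constant speed.

\begin{lemma}\label{l:freeze}
Let $\eta>0$ and $1\le k<d$. There are $C$ and $s_0$ such that, if $s_0\le s\le t$ and $g_k(B_r)\ge\eta r$ for all $r\in[s,t]$, then for these $r$
\begin{equation}\label{eq:freeze}
\rho(F_k(B_r),F_k(B_t))\le Ce^{-3\eta r/8},\qquad |S_k(B_{r+1})-S_k(B_r)-f(F_k(B_t),H_r)|\le Ce^{-\eta r/4}.
\end{equation}
Consequently,
\begin{equation}\label{eq:linear}
S_k(B_t)-S_k(B_s)=(t-s)\,\Phi(F_k(B_s))+o(t),
\end{equation}
where $o(t)/t\to0$ as $s\to\infty$, uniformly in $t\ge s$.
\end{lemma}

\begin{proof}
Choose $s_0$ such that $K_r\le e^{\eta r/4}$ for $r\ge s_0$. Summing \eqref{eq:turn} from $r$ to $t-1$ gives the first bound in \eqref{eq:freeze}. The second follows from the first, \eqref{eq:S} and \eqref{eq:lip}. Summing it over $r$ and using \eqref{eq:D} gives \eqref{eq:linear} with $\Phi(F_k(B_t))$ in place of $\Phi(F_k(B_s))$. We conclude by the uniform continuity of $\Phi$.
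\end{proof}

The difficulty is that gaps may close and reopen, and that the subspaces can change arbitrarily in between. The next proof takes the place of subadditivity. It finds indices at which the gap is necessarily open whenever $S_k(B_t)/t$ is close to its upper limit.

\begin{proposition}\label{p:eig}
Under \eqref{eq:D}, the sequence $x_k(t)=S_k(B_t)/t$ converges for every $k$ and every $B_0$.
\end{proposition}

\begin{proof}
The claim is clear for $k=0$ and $k=d$. Let $a_k=\limsup_t x_k(t)$, and let $(b_k)_{0\le k\le d}$ be the least concave majorant of $(a_k)_{0\le k\le d}$. We call $k\in\{1,\dots,d-1\}$ a corner if $2b_k>b_{k-1}+b_{k+1}$. At the corners and at both endpoints, $b_k=a_k$.

Fix a corner $k$ and $0<\eta\le(2b_k-b_{k-1}-b_{k+1})/5$, and put $Y(t)=S_k(B_t)-(b_k-\eta)t$. For large $t$ we have $x_{k\pm1}(t)\le b_{k\pm1}+\eta$, and therefore
\[
Y(t)\ge0\quad\Longrightarrow\quad g_k(B_t)/t\ge2(b_k-\eta)-(b_{k-1}+\eta)-(b_{k+1}+\eta)\ge\eta .
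\]
Since $b_k=a_k$, we have $Y(t)\ge\eta t/2$ infinitely often. Suppose that also $Y(t)<0$ infinitely often. Then there are maximal intervals $[s,t']$ on which $Y\ge0$, with $s$ arbitrarily large, that contain a time $t$ with $Y(t)\ge\eta t/2$. By maximality, $Y(s)=o(s)$ and $Y(t')=o(t')$. By \eqref{eq:linear},
\[
Y(r)=(r-s)\mu+o(r)\quad\text{for }r\in[s,t'],\qquad\text{where }\mu=\Phi(F_k(B_s))-b_k+\eta .
\]
Taking $r=t$ gives $(t-s)\mu\ge\eta t/3$ when $s$ is large, and in particular $\mu\ge\eta/3$. Thus $(t'-s)\mu=(t-s)\mu+(t'-t)\mu\ge\eta t'/3$, which contradicts $Y(t')=o(t')$. Hence $Y(t)\ge0$ eventually. As $\eta$ can be arbitrarily small, $x_k(t)\to b_k$ at each corner.

Between two consecutive corners or endpoints, $b_k$ is affine in $k$, while $x_k(t)$ is concave in $k$. So $\liminf_t x_k(t)\ge b_k\ge a_k$ at all other indices.
\end{proof}

\subsection{Eigenvectors}

The following statement implies Theorem~\ref{th:met}. The passage from growth rates to \eqref{eq:rate} is the deterministic step in known proofs of the theorem of Oseledets \cite{Ra,Ru,Ka}. We include a short version based on \eqref{eq:GAH}.

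\begin{theorem}\label{th:det}
Under \eqref{eq:D}, for every $B_0$, the limit $\Lambda=\lim t^{-1}\log B_t$ exists and satisfies \eqref{eq:formula} and \eqref{eq:rate}. Moreover, if $\gamma_k>\gamma_{k+1}$, then $S_k(B_t)-\sum_{r<t}f(F_k(\Lambda),H_r)$ has a finite limit.
\end{theorem}

\begin{proof}
By Proposition~\ref{p:eig}, $\gamma_i=\lim t^{-1}\log\lambda_i(B_t)$ exists. If $\gamma_k>\gamma_{k+1}$, then \eqref{eq:freeze} shows that $F_k(B_t)$ converges. Letting $P_k(t)$ be the orthogonal projection onto $F_k(B_t)$, we have
\[
\log B_t=\log\lambda_d(B_t)\,I+\sum_{k<d}g_k(B_t)P_k(t).
\]
So $t^{-1}\log B_t$ converges to a matrix $\Lambda$ with eigenvalues $\gamma_i$, and $F_k(B_t)\to F_k(\Lambda)$ when $\gamma_k>\gamma_{k+1}$. Letting $t\to\infty$ in the second bound of \eqref{eq:freeze} gives the last assertion, and \eqref{eq:formula} follows from \eqref{eq:D}.

For each value $a$ taken by the exponents, let $\Pi_a(t)$ be the orthogonal projection onto the span of the $e_i(B_t)$ with $\gamma_i=a$. It converges to the corresponding eigenprojection of $\Lambda$. Fix $\varepsilon\in(0,1/2)$. By \eqref{eq:GAH} with $C=\sqrt{\kappa(H_r)}$, we have $\|\Pi_a(r)\Pi_b(r+1)\|\le e^{-(1-\varepsilon)|a-b|r/2}$ for all $a,b$ and all large $r$. Let $\eta>0$ be a lower bound for the distances between distinct exponents. We insert $I=\sum_c\Pi_c(r)$ at each time $s<r<t$ and use $\sum_r|c_r-c_{r+1}|\ge|a-b|$. For large $s$, this gives
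\[
\|\Pi_a(s)\Pi_b(t)\|\le\sum_{c_s=a,\,c_{s+1},\dots,\,c_t=b}\ \prod_{r=s}^{t-1}e^{-(1-\varepsilon)|c_r-c_{r+1}|r/2}
\le e^{-(1-2\varepsilon)|a-b|s/2}\prod_{r\ge0}\big(1+de^{-\varepsilon\eta r/2}\big).
\]
The last product is finite. Letting $t\to\infty$, then $s\to\infty$, then $\varepsilon\to0$ proves \eqref{eq:rate}.
\end{proof}

\section{Independent perturbations}\label{sec:iid}

From now on the hypotheses of Theorem~\ref{th:iid} are in force, so $(B_t)$ is a Markov chain. We fix $\theta\in(0,1/2]$ with $\bE K_0^\theta<\infty$. Constants may depend on the law of $H_0$, but not on $B_0$. We call $I+vv^T$ \emph{elementary} if $\|v\|\le r_0$. Gaps and flags do not change when $B_t$ or $H_t$ is multiplied by a positive number.

We first show that the gaps cannot all tend to infinity unless they all do so linearly. We then show that, when a gap closes, the chain has a fixed chance to increase the bounded function $\Psi(F)=\sum_{k}\Phi(F_k)$ by a fixed amount.

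\subsection{Drift of the gaps}

Let $\xi_k(F,H)=2f(F_k,H)-f(F_{k-1},H)-f(F_{k+1},H)$, so that $\delta_k(F)=\bE\xi_k(F,H_0)$. The exchange of two adjacent basis vectors in the next lemma is also how distinct exponents are obtained in the isotropic case \cite[Section~4]{Re}.

\begin{lemma}\label{l:nondeg}
There is $c_0>0$ such that, for all flags $F$ and all $1\le k<d$, the three quantities
\[
\bE\min\{\xi_k(F,H_0)^2,1\},\qquad \bE\,\omega_k(F,H_0),\qquad \delta_k(F)+\delta_k(F^{(k)})
\]
are at least $c_0$. In particular,
\begin{equation}\label{eq:swap}
\Psi(F^{(k)})-\Psi(F)=\tfrac12\big(\delta_k(F^{(k)})-\delta_k(F)\big)\ge c_0/2-\delta_k(F).
\end{equation}
\end{lemma}

\begin{proof}
Write $H$ in the basis $(e_i)$ of $F$. Let $N$ be the $2\times2$ Schur complement of the leading block of size $k-1$ in the leading block of size $k+1$. Then $\xi_k(F,H)=\log(N_{11}^2/\det N)$, and
\[
\xi_k(F,H)+\xi_k(F^{(k)},H)=2\log(N_{11}N_{22}/\det N)\ge0 .
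\]
So each of the three quantities is the expectation of a nonnegative, continuous and scale-invariant function of $H_0$. This function is positive at an elementary matrix: take $v=r_0e_k$ for the first one, and $v=r_0(e_k+e_{k+1})/\sqrt2$ for the other two. Hence the three quantities are positive. They are continuous in $F$, and the set of flags is compact.
\end{proof}

\begin{lemma}\label{l:drift}
Let $\Delta_k=g_k(B_1)-g_k(B_0)$. There are constants $C$, $R_1$ and $0<q<Q$ such that, for all $B_0$ and all flags $F$,
\begin{gather}
\bE\rho(F(B_0),F(B_1))\le Ce^{-\theta g(B_0)},\label{eq:move}\\
|\bE\Delta_k-\delta_k(F)|\le Ce^{-\theta g(B_0)}+C\rho(F(B_0),F)^\theta,\label{eq:mean}\\
q\beta^2\le\bE e^{-\beta\Delta_k}-1+\beta\,\bE\Delta_k\le Q\beta^2\qquad\text{if $g(B_0)\ge R_1$ and $0<\beta\le\theta/4$.}\label{eq:laplace}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:turn} and $\rho\le\sqrt2$, we have $\rho(F(B_0),F(B_1))\le\sqrt2(K_0e^{-g(B_0)})^\theta$, which gives \eqref{eq:move}. By \eqref{eq:S} and $\log(1+x)\le x^\theta/\theta$, we have $\bE|\Delta_k-\xi_k(F(B_0),H_0)|\le Ce^{-\theta g(B_0)}$. Together with \eqref{eq:lip}, this gives \eqref{eq:mean}. Together with Lemma~\ref{l:nondeg}, it gives $\bE\min\{\Delta_k^2,1\}\ge c_0/2$ when $g(B_0)$ is large. Also $|\Delta_k|\le\log K_0$ by \eqref{eq:ostrowski}. So \eqref{eq:laplace} follows from $\min\{x^2,1\}/3\le e^{-x}-1+x\le x^2e^{|x|}/2$.
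\end{proof}

\subsection{Large gaps}

Let $\tau_R=\inf\{t\ge0:g(B_t)\le R\}$. The flag hardly moves before $\tau_R$, although this time has no a priori bound.

\begin{lemma}\label{l:good}
For every $\alpha>0$ there are $c\in(0,1)$ and $R_0$ with the following property. If $R\ge R_0$ and $g(B_0)\ge2R$, then with probability at least $1-e^{-cR}$:
\begin{enumerate}
\item[(a)] $\rho(F(B_t),F(B_0))\le e^{-cR}$ for all finite $t\le\tau_R$;
\item[(b)] if $\tau_R<\infty$, then $g_k(B_{\tau_R})>R$ for every $k$ such that $\delta_k(F(B_0))>\alpha$;
\item[(c)] if $\tau_R=\infty$, then $g(B_t)\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Decreasing $\alpha$ strengthens the statement, so we assume $\alpha\le q\theta/16$. Let $\beta=\alpha/(4Q)\le\theta/8$ and $F=F(B_0)$. Let $\sigma$ be the minimum of $\tau_R$ and of the first time at which $\rho(F(B_t),F)>r_1$. By \eqref{eq:mean}, if $r_1>0$ is small and $R$ is large, then before $\sigma$ the conditional mean of each increment of $g_k(B_t)$ is within $\alpha/2$ of $\delta_k(F)$. We claim that
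\begin{equation}\label{eq:green}
\bE\sum_{t<\sigma}e^{-\theta g_k(B_t)}\le Ce^{-\beta R}\qquad\text{for all }k .
\end{equation}

Suppose first that $\delta_k(F)>\alpha$, and let $Y_t=e^{-\beta g_k(B_t)}$. Before $\sigma$ the mean increment of $g_k$ is at least $2Q\beta$. By \eqref{eq:laplace}, the conditional mean of $Y_{t+1}$ is at most $(1-Q\beta^2)Y_t$. Hence, for all $n$,
\[
\bE Y_{\sigma\wedge n}+Q\beta^2\,\bE\sum_{t<\sigma\wedge n}Y_t\le Y_0\le e^{-2\beta R}.
\]
This proves \eqref{eq:green}, and also $\bP(\sigma<\infty,\ g_k(B_\sigma)\le R)\le e^{-\beta R}$.

Suppose next that $\delta_k(F)\le\alpha$. Let $\beta'=\theta/4$, $Y_t=e^{-\beta'g_k(B_t)}$ and $Z_n=\bE\sum_{t<\sigma\wedge n}Y_t$. Before $\sigma$ the mean increment of $g_k$ is at most $q\beta'/2$, so the conditional mean of $Y_{t+1}$ is at least $(1+q\beta'^2/2)Y_t$. Hence
\[
\tfrac12q\beta'^2Z_n\le\bE Y_{\sigma\wedge n}\le e^{-\theta R/8}+\bP\big(g_k(B_{\sigma\wedge n})<R/2\big).
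\]
The last event requires $\log K_t>g_k(B_t)/2$ for some $t<\sigma\wedge n$. By Markov's inequality, its probability is at most $C\,\bE\sum_{t<\sigma\wedge n}e^{-\theta g_k(B_t)/2}\le Ce^{-\theta R/4}Z_n$. For large $R$ this term is absorbed by the left-hand side, and \eqref{eq:green} follows.

By \eqref{eq:move} and \eqref{eq:green}, the length $\sum_{t<\sigma}\rho(F(B_t),F(B_{t+1}))$ has expectation at most $Ce^{-\beta R}$. Let $c=\beta/3$ and take $R$ so large that $e^{-cR}<r_1$. Outside an event of probability $Ce^{-2cR}$, the length is at most $e^{-cR}$, so that $\sigma=\tau_R$ and (a) holds. Then (b) fails with probability at most $de^{-3cR}$ by the first case, and (c) holds because the sums in \eqref{eq:green} are almost surely finite.
\end{proof}

\begin{proposition}\label{p:escape}
For every $B_0$, the exponents are almost surely distinct on the event $\mathcal L=\{g(B_t)\to\infty\}$.
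\end{proposition}

\begin{proof}
We first show that, if $G=g(B_0)=g_k(B_0)$ is large enough, then
\begin{equation}\label{eq:scale}
\bP\big(\mathcal L,\ \gamma_k=\gamma_{k+1},\ \tau_{G/2}=\infty\big)\le2/G .
\end{equation}
Apply Lemma~\ref{l:good} with $\alpha=1$ and $R=G/2$. Let $\sigma$ be the minimum of $\tau_{G/2}$ and of the first time at which $\rho(F(B_t),F(B_0))>e^{-cG/2}$. Then $\bP(\sigma<\infty=\tau_{G/2})\le e^{-cG/2}\le1/G$. By \eqref{eq:mean}, before $\sigma$ the conditional mean of each increment of $g_k(B_t)$ is within $q/(4G^2)$ of $\delta_k(F(B_0))$.

If $\delta_k(F(B_0))>q/(2G^2)$, these means are at least $q/(4G^2)$. The increments have bounded second moments, so the strong law for martingales gives $\gamma_k>\gamma_{k+1}$ almost surely on $\{\sigma=\infty\}$. Otherwise the means are at most $q/G^2$. By \eqref{eq:laplace} with $\beta=G^{-2}$, the process $\exp(-g_k(B_{t\wedge\sigma})/G^2)$ is then a submartingale with values in $(0,1]$. It starts at $e^{-1/G}$ and tends to zero on $\mathcal L\cap\{\sigma=\infty\}$, so this event has probability at most $1-e^{-1/G}\le1/G$. In both cases \eqref{eq:scale} holds.

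Now let $B_0$ be arbitrary and $R$ large. Let $\mathcal E_n$ be the event that $\mathcal L$ holds and that, for all $t\ge n$, we have $g(B_t)>R$ and $\gamma_k=\gamma_{k+1}$ for every $k$ with $g_k(B_t)=g(B_t)$. Define
\[
T_0=n,\qquad T_{i+1}=\inf\{t>T_i:g(B_t)\le g(B_{T_i})/2\}.
\]
On $\mathcal E_n$ there is an $i$ with $T_i<\infty=T_{i+1}$. By the strong Markov property and \eqref{eq:scale},
\[
\bP(\mathcal E_n)\le\bE\sum_{i:\ T_i<\infty,\ g(B_{T_i})>R}\frac{2}{g(B_{T_i})}\le\frac4R ,
\]
because $g(B_{T_i})$ is at least halved at each step.

The events $\mathcal E_n$ increase with $n$. If two exponents coincide, then $g(B_t)=o(t)$, whereas each gap with $\gamma_k>\gamma_{k+1}$ grows linearly. So $\bigcup_n\mathcal E_n$ contains the event that $\mathcal L$ holds and two exponents coincide. We conclude by letting $R\to\infty$.
\end{proof}

\subsection{Distinct and random exponents}

For $R,\varepsilon>0$ and a flag $F$, let $V(F)=\{B:g(B)\ge2R,\ \rho(F(B),F)\le\varepsilon\}$.

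\begin{lemma}\label{l:steer}
From every $B_0$, the chain visits $V(F)$ with positive probability. This probability is at least a constant $\pi=\pi(R,\varepsilon)>0$ if $F=F(B_0)$, or if $F=F(B_0)^{(k)}$ and $g_k(B_0)\le R$.
\end{lemma}

\begin{proof}
Let $D$ be positive definite and diagonal in an orthonormal eigenbasis of $B$. Up to a scalar factor, $D$ is a product of elementary matrices that are diagonal in this basis, and their number is bounded in terms of $\kappa(D)$. Updating by them in turn takes $B$ to a multiple of $BD$.

Let $D$ have the eigenvalue $e^{-i(3R+1)}$ on the $i$-th basis vector of $F$. In the two special cases, $B^*=B_0D$ satisfies $F(B^*)=F$ and $g(B^*)\ge2R+1$. For a general $F$, we first go from $B_0$ to a multiple of $I$ and then to a multiple of $B^*=D$. In all cases a multiple of $B^*$ is reached by some number $n$ of elementary updates. In the special cases, $n$ is bounded in terms of $R$.

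To perturb these updates uniformly in $B_0$, we represent $B$ by the matrices $M_j=\wedge^jB/\|\wedge^jB\|$ for $1\le j<d$. The two largest eigenvalues of $M_j$ are $1$ and $e^{-g_j(B)}$, and its leading eigenvector represents $F_j(B)$. Hence $B\in V(F)$ as soon as the representation of $B$ is within some $\varepsilon'(R,\varepsilon)>0$ of that of $B^*$.

An update replaces $M_j$ by $\sqrt{M_j}(\wedge^jH)\sqrt{M_j}$ divided by its norm. This map is jointly continuous in the positive definite matrix $H$ and in $M_j$, which ranges over the compact set of positive semidefinite matrices of norm one. By uniform continuity, there is $\varepsilon''(n,R,\varepsilon)>0$ such that $B_n\in V(F)$ whenever each $H_t/\lambda_d(H_t)$, $t<n$, is within $\varepsilon''$ of the prescribed elementary matrix. The elementary matrices form a compact subset of the support, so the balls of radius $\varepsilon''$ around them have probability bounded away from zero.
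\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iid} (i)--(iii)]
(i) Let $p(B)$ be the probability that the exponents are distinct when $B_0=B$. Apply Lemma~\ref{l:good} with $\alpha=c_0/4$, and put $\varepsilon=e^{-cR}$. We take $R$ so large that $\varepsilon\le1/2$, and that $\Psi(F)$ and all $\Psi(F^{(k)})$ vary by at most $c_0/16$ when $F$ moves by at most $\varepsilon$. Define
\[
\mathcal C_j=\{B:g(B)\ge2R,\ \Psi(F(B))>\max\Psi-jc_0/8\},\qquad p_j=\inf_{\mathcal C_j}p ,
\]
with $\inf\emptyset=1$, so that $p_0=1$.

Let $j\ge1$ and $B_0\in\mathcal C_j$. With probability at least $1/2$, properties (a)--(c) of Lemma~\ref{l:good} hold. If then $\tau_R=\infty$, the exponents are almost surely distinct by (c) and Proposition~\ref{p:escape}. If $\tau_R<\infty$, then $g_k(B_{\tau_R})\le R$ for some $k$, and $\delta_k(F(B_0))\le c_0/4$ by (b). By \eqref{eq:swap},
\[
\Psi(F(B_0)^{(k)})\ge\Psi(F(B_0))+c_0/4 .
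\]
By (a) and the choice of $R$, this implies $V(F(B_{\tau_R})^{(k)})\subset\mathcal C_{j-1}$. Lemma~\ref{l:steer} and the strong Markov property now give $p_j\ge\pi p_{j-1}/2$.

Since $\Psi$ is bounded, some $\mathcal C_j$ equals $\{g\ge2R\}$. Applying Lemma~\ref{l:steer} once more, we get $\inf_Bp(B)>0$. By L\'evy's zero--one law, $p(B_t)$ converges almost surely to the indicator of the event that the exponents are distinct. This indicator is therefore equal to one.

(ii) By (i) and \eqref{eq:formula}, $\delta_k(F(\Lambda))=\gamma_k-\gamma_{k+1}>0$, so $F(\Lambda)\in\cU$ almost surely. Conversely, let $F\in\cU$ and $\alpha=\frac12\min_k\delta_k(F)$. Take $\varepsilon$ so small that all $\delta_k$ exceed $\alpha$ within distance $\varepsilon$ of $F$, and let $R$ be large. The chain visits $V(F)$ with positive probability. Starting from there, (b) forces $\tau_R=\infty$ on the event of Lemma~\ref{l:good}, and (a) gives $\rho(F(\Lambda),F)\le\varepsilon+e^{-cR}$. This bound can be made arbitrarily small.

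(iii) By (i) and \eqref{eq:formula}, the condition is sufficient. Conversely, let $k<d$ and suppose that $\gamma_1+\dots+\gamma_k$ is almost surely constant. By (ii), $\Phi$ is constant on $\cU_k=\{F_k:F\in\cU\}$, which is an open subset of the Grassmannian of subspaces of dimension $k$. Let $\mathcal M$ be the nonempty closed set of maximizers of $\Phi$ on this Grassmannian.

Given $E\in\mathcal M$, choose a flag $F$ that maximizes $\Psi$ subject to $F_k=E$. Then $\Psi(F^{(j)})\le\Psi(F)$ for all $j$: for $j\ne k$ by the choice of $F$, and for $j=k$ because $E\in\mathcal M$. By \eqref{eq:swap}, $F\in\cU$. Thus $\mathcal M\subset\cU_k$, and since $\Phi$ is constant on $\cU_k$, these two sets are equal. The Grassmannian is connected, so it coincides with $\mathcal M$.
\end{proof}

\subsection{Tightness}

For a single update, numerical evidence that the rate in \eqref{eq:GAH} is attained is given in \cite{GAH}. We prove the corresponding statement for \eqref{eq:rate} and adjacent indices.

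\begin{proof}[Proof of Theorem~\ref{th:iid} (iv)]
Since $\omega_k\le1$, Lemma~\ref{l:nondeg} shows that $\omega_k(F(B_t),H_t)\ge c_0/2$ with conditional probability at least $c_0/2$ given the past. By the conditional Borel--Cantelli lemma, this almost surely happens infinitely often. At such times, \eqref{eq:turn} gives $\rho(F_k(B_t),F_k(B_{t+1}))\ge\frac{c_0}{2}e^{-g_k(B_t)/2}$. By the triangle inequality,
\[
\limsup_{t\to\infty}\frac1t\log\rho(F_k(B_t),F_k(\Lambda))\ge-\frac{\gamma_k-\gamma_{k+1}}2 .
\]
Let $\phi_1,\dots,\phi_k$ be the principal angles between $F_k(B_t)$ and $F_k(\Lambda)$. Then
\[
\tfrac12\rho(F_k(B_t),F_k(\Lambda))^2\le1-\prod_l\cos^2\phi_l\le\sum_l\sin^2\phi_l
=\sum_{i\le k<j}\langle e_i(B_t),e_j(\Lambda)\rangle^2=\sum_{i\le k<j}\langle e_j(B_t),e_i(\Lambda)\rangle^2 .
\]
By (i) and \eqref{eq:rate}, every term with $(i,j)\ne(k,k+1)$ in the last two sums decays at an exponential rate strictly larger than $\gamma_k-\gamma_{k+1}$. Hence the remaining term of each sum attains the bound \eqref{eq:rate}.
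\end{proof}

\end{document}
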